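\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lnorm}[1]{\|#1\|_{L^2}}

\begin{document}

\title{Optimal Iteration Complexity of Zeroth-order Random Subspace Algorithms for Non-smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zeroth-order random subspace algorithm minimizes a function of $n$ variables by evaluating it, in each iteration, on a random affine subspace of dimension $d$.
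For Lipschitz convex functions in high dimension, the best known algorithms use $O(\frac{n}{d\varepsilon^2})$ subspaces. This is the cost of the subgradient method when each subgradient is assembled from $n/d$ projections.
We show that a subspace is worth more than a projected subgradient.
For $d\le\sqrt n$, we give an algorithm that uses $O(\frac{n}{d\varepsilon}+\frac{n}{d^2\varepsilon^2})$ subspaces and $O(\frac{n}{\varepsilon^2})$ function values, with no assumption beyond convexity and Lipschitz continuity.
We also prove that, when $n/d$ exceeds a fixed power of $1/\varepsilon$, every random subspace algorithm needs $\Omega(\frac{n}{d\varepsilon})$ subspaces, even if it is given the entire restriction of the objective to each of them.
Hence, in high dimension and for $d\ge1/\varepsilon$, the optimal iteration complexity is $\Theta(\frac{n}{d\varepsilon})$.
\end{abstract}

\section{Introduction}
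This paper concerns the problem
\begin{equation}\label{eq:main}
  \min_{x\in\R^n} f(x),\qquad f\in\mathcal F(L,R),
\end{equation}
where $\mathcal F(L,R)$ is the class of convex $L$-Lipschitz functions that have a minimizer $x^*$ with $\|x^*\|\le R$.
Only values of $f$ can be queried, and the goal is a point $x$ with $f(x)-f(x^*)\le\varepsilon$.
In this section we set $L=R=1$.

Randomized smoothing~\cite{NS} with central differences solves \eqref{eq:main} with $O(\frac{n}{\varepsilon^2})$ function values~\cite{Shamir}.
Zhang et al.~\cite{Zhang} recently proved that this is optimal up to a logarithm when $n\ge\varepsilon^{-2}$; see also Kerger~\cite{Kerger} for deterministic algorithms.

Random subspace algorithms~\cite{Kozak,CR,RR,Gower} organize their queries in a particular way. In iteration $k$ they draw a matrix $P_k\in\R^{n\times d}$ and work with the function of $d$ variables
\[
  h^{(k)}(u):=f(x_k+P_ku).
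\]
Nozawa, Poirion and Takeda~\cite{NPT} apply Gaussian smoothing to $h^{(k)}$ and prove a global bound of $O(\frac{n}{\varepsilon^2})$ iterations, with one central difference per subspace.
Rando et al.~\cite{Rando} take central differences along $d$ orthogonal random directions and obtain $O(\frac{n}{d\varepsilon^2})$ iterations.
As far as we know, this is the best bound on the number of subspaces in high dimension. It also looks natural: the subgradient method needs $\varepsilon^{-2}$ subgradients, and a subspace reveals a fraction $d/n$ of one.

Our starting point is an experiment in \cite[Section~6.2]{NPT}. There, the restriction to a subspace makes function values cheaper, and the algorithm is run with $l$ central differences inside each subspace. This variant is not analyzed.
For a linear function, $d$ differences already determine $h^{(k)}$ up to a constant. For a non-smooth function, further differences keep giving new information. We therefore ask:
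\begin{center}
\emph{How many random subspaces are needed if $h^{(k)}$ may be evaluated as often as we like?}
\end{center}

\subsection{Main Contribution}
In high dimension and for $d\ge1/\varepsilon$, the answer is $\Theta(\frac{n}{d\varepsilon})$. More precisely, we prove the following.
\begin{itemize}
\item For $d\le\sqrt n$, an accelerated algorithm with $l$ central differences per subspace solves \eqref{eq:main} in
\[
  O\left(\frac{n}{d\varepsilon}+\frac{n}{\min\{l,d^2\}\,\varepsilon^2}\right)
\]
iterations (Theorem~\ref{thm:upper}). With $l=d\min\{d,\lceil1/\varepsilon\rceil\}$, this improves the bound of \cite{Rando} by the factor $\min\{d,1/\varepsilon\}$, while the total number of function values stays $O(\frac{n}{\varepsilon^2})$.
\item If $n\ge d\varepsilon^{-18}$, every random subspace algorithm needs $\Omega(\frac{n}{d\varepsilon})$ iterations (Theorem~\ref{thm:lower}). The matrices $P_k$ may have any joint distribution that does not depend on $f$, and the algorithm may see all of $h^{(k)}$. Thus exact subspace minimization, subspace Newton steps and interpolation models cannot improve the rate.
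\end{itemize}
The upper bound rests on two facts. First, for the purpose of averaging out the noise caused by non-smoothness, a $d$-dimensional subspace is as good as $d^2$ independent directions (Lemma~\ref{lem:variance}). Second, although the Gaussian smoothing of $f$ at accuracy $\varepsilon$ can have curvature of order $\sqrt n/\varepsilon$, its curvature along a random subspace of dimension at most $\sqrt n$ is $O(1/\varepsilon)$ (Lemma~\ref{lem:curvature}).

\subsection{Related Works on Acceleration and Lower Bounds}
Duchi et al.~\cite{DBW} combine randomized smoothing with acceleration and obtain $O(n^{1/4}/\varepsilon)$ rounds of full subgradients. Gasnikov et al.~\cite{Gasnikov} give a zeroth-order version.
For $n\ge\varepsilon^{-4}$ this does not improve on $\varepsilon^{-2}$ rounds, and up to logarithms no method with polynomially many queries per round does~\cite{Bubeck}. So our bound cannot be obtained by simulating such a method with $n/d$ subspaces per round.

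For smooth functions, it is known that random directions benefit from small average curvature~\cite{NStich,Yue}. The closest result is that of Omiya et al.~\cite{Omiya}, who accelerate random subspace methods given exact projected gradients and a fixed matrix that bounds the Hessian. Our recursion is the usual linear coupling~\cite{AO}, which is also used in \cite{Omiya} and, with finite differences, in \cite{Gorbunov}. Up to normalization, our estimator is that of \cite[Section~6.2]{NPT}. What is new in the upper bound is the analysis of this estimator and the rate that follows from it.

Random matrices are used as hard instances for matrix--vector queries in \cite{SEAR,BHSW}. Dorn et al.~\cite{Dorn} prove lower bounds for smooth zeroth-order optimization by viewing a value of a random quadratic as a linear measurement of its matrix.
We take the same view and, like Zhang et al.~\cite{Zhang}, track the squared norm of a posterior mean.
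Counting measurements is not enough for our purpose: one subspace supplies about $d^2$ of them, and we must show that it saves only a factor $d$. This is the content of Lemma~\ref{lem:phase}.

\subsection{Organization}
Section~\ref{sec:prelim} collects the known facts that we use. Section~\ref{sec:alg} states the algorithm and analyzes one step, and Section~\ref{sec:upper} proves its convergence rate. Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Lnorm{Y}:=(\E\|Y\|^2)^{1/2}$ for a random vector $Y$.
The space $\mathbb S^n$ of symmetric $n\times n$ matrices carries the inner product $\langle A,B\rangle=\tr(AB)$ and the norm $\|\cdot\|_F$.
The letter $C$ stands for an absolute constant that may change from line to line.

\subsection{Gaussian Smoothing Function}
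For $\mu>0$ and $\xi\sim\mathcal N(0,I_n)$, let $f_\mu(x):=\E[f(x+\mu\xi)]$.

\begin{lemma}[\cite{NS,DBW}]\label{lem:smoothing}
Let $f$ be convex and $L$-Lipschitz. Then $f_\mu$ is convex, $\nabla f_\mu$ is $(L/\mu)$-Lipschitz, and for all $\mu,\nu>0$,
\begin{gather}
  f\le f_\mu\le f+\mu L\sqrt n,\qquad |f_\nu-f_\mu|\le|\nu-\mu|L\sqrt n,\label{eq:bias}\\
  \nabla f_\mu(x)=\E\left[\frac{f(x+\mu\xi)-f(x-\mu\xi)}{2\mu}\,\xi\right].\label{eq:gradient}
\end{gather}
\end{lemma}

\subsection{Random Matrices and Vectors}
\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector and let $\Phi$ be a real $\Lambda$-Lipschitz function.
\begin{enumerate}
\item \cite[Theorem~5.6]{BLM} For $t\ge0$, $\Prob(\Phi(\xi)>\E\Phi(\xi)+\Lambda t)\le e^{-t^2/2}$.
\item \cite[Theorem~3.20]{BLM} (Poincar\'e inequality) $\mathrm{Var}\,\Phi(\xi)\le\E\|\nabla\Phi(\xi)\|^2$.
\item \cite[Chapter~11]{ODonnell} Let $a_j$ be the squared $L^2$ norm of the degree-$j$ part of the Hermite expansion of $\Phi$. Then $a_1=\|\E[\Phi(\xi)\xi]\|^2$ and $\sum_j ja_j=\E\|\nabla\Phi(\xi)\|^2$. If $\xi,\xi'$ are standard, jointly Gaussian and $\E[\xi'\xi^\top]=\rho I$, then $\E[\Phi(\xi)\Phi(\xi')]=\sum_ja_j\rho^j$.
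\end{enumerate}
\end{lemma}

A GOE matrix is a centered Gaussian element $G$ of $\mathbb S^n$ with $\E\langle G,B\rangle^2=\frac2n\|B\|_F^2$ for all $B\in\mathbb S^n$.

\begin{lemma}\label{lem:matrix}
Let $P\in\R^{n\times d}$ have independent $\mathcal N(0,1)$ entries, let $G$ be a GOE matrix, and let $t>0$.
\begin{enumerate}
\item \cite[Theorem~II.13]{DS} $\Prob(\|P\|\ge\sqrt n+\sqrt d+t)\le e^{-t^2/2}$.
\item \cite[Theorem~II.11]{DS} $\Prob(\|G\|\ge2+t)\le2e^{-nt^2/4}$.
\item \cite{Bai} The expected spectral distribution of $G$ is within Kolmogorov distance $Cn^{-1/4}$ of the semicircle law $\rho_{\rm sc}$ on $[-2,2]$. Hence, for continuous nondecreasing $\psi:\R\to[0,t]$,
\[
  \left|\E\,\tfrac1n\tr\psi(G)-\int\psi\,\mathrm d\rho_{\rm sc}\right|\le Ctn^{-1/4}.
\]
\end{enumerate}
\end{lemma}

\section{Proposed Algorithm}\label{sec:alg}
Algorithm~\ref{alg:main} averages $l$ central differences of $h^{(k)}$, where $l$ may be much larger than $d$, and uses the average in an accelerated update. All $2l$ points evaluated in iteration $k$ lie in the affine subspace $x_k+\mathrm{range}(P_k)$.

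\begin{algorithm}[ht]
\caption{Accelerated subspace randomized gradient-free method}\label{alg:main}
\begin{algorithmic}
\REQUIRE $N,d,l,\mu,\alpha,\gamma$, and $y_0=z_0=0$
\FOR{$k=0,1,\dots,N-1$}
\STATE $x_k=\frac{k}{k+2}y_k+\frac{2}{k+2}z_k$
\STATE Draw $P_k\in\R^{n\times d}$ with independent $\mathcal N(0,1)$ entries, and let $h^{(k)}(u)=f(x_k+P_ku)$
\STATE Draw $u_1,\dots,u_l$ independently and uniformly from the unit sphere of $\R^d$
\STATE $\displaystyle w_k=\frac1l\sum_{i=1}^l\frac{h^{(k)}(\mu u_i)-h^{(k)}(-\mu u_i)}{2\mu}\,u_i$
\STATE $y_{k+1}=x_k-\alpha P_kw_k$, \quad $z_{k+1}=z_k-\gamma(k+1)P_kw_k$
\ENDFOR
\RETURN $y_N$
\end{algorithmic}
\end{algorithm}

In the rest of this section we condition on the past, drop the index $k$, and write
\[
  g:=\nabla f_\mu(x),\qquad M:=\frac{L\sqrt n}{\mu},\qquad
  \sigma^2:=L^2\left(\frac1l+\frac1{d^2}\right),\qquad V:=\frac{\|g\|^2}{d}+\sigma^2 .
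\]

\begin{lemma}\label{lem:variance}
We have $\E[Pw]=g$ and $\E\|w\|^2\le V$.
\end{lemma}
\begin{proof}
Let $D(\xi):=\frac{f(x+\mu\xi)-f(x-\mu\xi)}{2\mu}$, so that $w=\frac1l\sum_iD(Pu_i)u_i$.
Each $Pu_i$ is standard Gaussian, so \eqref{eq:gradient} gives $\E[Pw]=g$.

The function $D$ is odd and $L$-Lipschitz. In the notation of Lemma~\ref{lem:gauss}.3, we therefore have $a_j=0$ for even $j$, $a_1=\|g\|^2$, and $\sum_jja_j\le L^2$. In particular, $\E[D(\xi)^2]\le L^2$ and $\sum_{j\ge3}a_j\le L^2/3$.
Let $u,u'$ be independent uniform unit vectors and $\rho:=\langle u,u'\rangle$. Then $\E\rho^2=\frac1d$ and $\E\rho^4=\frac{3}{d(d+2)}$.
Given $u$ and $u'$, the vectors $Pu$ and $Pu'$ have cross-covariance $\rho I_n$. Hence
\[
  \E\left[\rho\,D(Pu)D(Pu')\right]=\sum_{j\text{ odd}}a_j\E\rho^{j+1}
  \le\frac{\|g\|^2}{d}+\frac{3}{d(d+2)}\cdot\frac{L^2}{3}
  \le\frac{\|g\|^2}{d}+\frac{L^2}{d^2}.
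\]
This bounds the off-diagonal terms in the expansion of $\E\|w\|^2$. The diagonal terms contribute at most $L^2/l$.
\end{proof}

The term of order $1/d$ in $V$ is proportional to $\|g\|^2$ rather than to $L^2$, so it can be paid for by the decrease of $f_\mu$. To obtain that decrease, we bound
\[
  \beta(v):=f_\mu(x+v)-f_\mu(x)-\langle g,v\rangle
\]
on the subspace. Since $w$ depends on $P$, the bound must be uniform over directions.

\begin{lemma}\label{lem:curvature}
Let $d\le\sqrt n$ and $t>0$. With probability at least $1-e^{-2\sqrt n}$,
\begin{equation}\label{eq:curvature}
  \max_{\|u\|\le t}\beta(Pu)\le32Mt^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $u$ with $\|u\|=2t$, so that $Pu$ has the law of $2t\xi$. A Gaussian step only enlarges the smoothing parameter, and \eqref{eq:bias} gives
\[
  \E\beta(2t\xi)=f_{\sqrt{\mu^2+4t^2}}(x)-f_\mu(x)\le L\sqrt n\,\frac{2t^2}{\mu}=2Mt^2 .
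\]
The function $\beta$ is nonnegative and has an $(L/\mu)$-Lipschitz gradient, so $\|\nabla\beta\|^2\le2L\beta/\mu$.
Thus $\xi\mapsto\sqrt{\beta(2t\xi)}$ is Lipschitz with constant $\Lambda:=t\sqrt{2L/\mu}$, and its mean is at most $\sqrt{2Mt^2}=\Lambda n^{1/4}$.
By Lemma~\ref{lem:gauss}.1, it exceeds $4\Lambda n^{1/4}=\sqrt{32Mt^2}$ with probability at most $e^{-9\sqrt n/2}$.

The sphere of radius $2t$ in $\R^d$ has a $t$-net with at most $5^d$ points, and the convex hull of such a net contains the ball of radius $t$. Since $u\mapsto\beta(Pu)$ is convex, it suffices to bound it on the net. A union bound gives the failure probability $5^de^{-9\sqrt n/2}\le e^{-2\sqrt n}$.
\end{proof}

\begin{lemma}\label{lem:step}
There is an absolute constant $C_0$ such that, for all $d\le\sqrt n$ and $\alpha>0$,
\[
  \E\|Pw\|^2\le C_0nV,\qquad
  \E f_\mu(x-\alpha Pw)\le f_\mu(x)-\alpha\|g\|^2+C_0M\alpha^2V .
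\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $\|P\|\le3\sqrt n$ and that \eqref{eq:curvature} holds for every $t_j:=2^j\alpha L/d$ with $0\le j\le\lceil\log_2(3n)\rceil$.
Lemmas~\ref{lem:matrix}.1 and \ref{lem:curvature} give $\Prob(\mathcal E^c)\le Ce^{-\sqrt n/2}$ and $\E\|P\|^8\le Cn^4$.
By Lipschitz continuity, $\|w\|\le L\|P\|$ always holds. The Cauchy--Schwarz inequality and $d^2\le n$ then give
\begin{equation}\label{eq:bad}
  \E\left[\|Pw\|^2\mathbf 1_{\mathcal E^c}\right]\le CL^2n^2e^{-\sqrt n/4}\le\frac{CL^2}{n}\le CV .
\end{equation}
On $\mathcal E$ we have $\|Pw\|^2\le9n\|w\|^2$, so the first claim follows from Lemma~\ref{lem:variance}.

Since $\E[Pw]=g$, the second claim says that $\E\beta(-\alpha Pw)\le C_0M\alpha^2V$.
On $\mathcal E$, the number $\alpha\|w\|\le3\alpha L\sqrt n$ does not exceed the largest $t_j$. Using the smallest $t_j\ge\alpha\|w\|$, we get
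\[
  \beta(-\alpha Pw)\le32M\alpha^2\left(\frac{L^2}{d^2}+4\|w\|^2\right),
\]
and the right-hand side has expectation at most $160M\alpha^2V$.
On $\mathcal E^c$, we use $\beta(v)\le\frac{L}{2\mu}\|v\|^2\le M\|v\|^2$ and \eqref{eq:bad}.
\end{proof}

\section{Global Convergence}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $f\in\mathcal F(L,R)$, $1\le d\le\sqrt n$ and $l,N\ge1$. Run Algorithm~\ref{alg:main} with
\[
  \mu=\frac{2C_0R\sqrt n}{dN},\qquad
  \gamma=\min\left\{\frac{d^2}{4C_0^2Mn},\ \frac{R}{\sigma\sqrt{2C_0nN^3}}\right\},\qquad
  \alpha=\sqrt{\frac{n\gamma}{M}} .
\]
Then
\[
  \E[f(y_N)]-f(x^*)\le\frac{4C_0LRn}{dN}+LR\sqrt{\frac{8C_0n}{N}\left(\frac1l+\frac1{d^2}\right)} .
\]
\end{theorem}
\begin{proof}
Let $\gamma_k:=\gamma(k+1)$ and $A_k:=\gamma k(k+1)/2$. Then
\[
  A_{k+1}=A_k+\gamma_k,\qquad A_{k+1}x_k=A_ky_k+\gamma_kz_k,\qquad \tfrac12\gamma_k^2\le\gamma A_{k+1}.
\]
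Define $\Psi_k:=A_k(f_\mu(y_k)-f_\mu(x^*))+\frac12\|z_k-x^*\|^2$.
Condition on the first $k$ iterations, and let $g$ and $V$ refer to the point $x_k$. By Lemmas~\ref{lem:variance} and \ref{lem:step},
\begin{align*}
  \E\Psi_{k+1}\le{}&A_{k+1}\left(f_\mu(x_k)-f_\mu(x^*)-\alpha\|g\|^2+C_0M\alpha^2V\right)\\
  &+\tfrac12\|z_k-x^*\|^2-\gamma_k\langle g,z_k-x^*\rangle+A_{k+1}C_0n\gamma V .
\end{align*}
By convexity of $f_\mu$,
\[
  A_{k+1}(f_\mu(x_k)-f_\mu(x^*))-A_k(f_\mu(y_k)-f_\mu(x^*))
  \le\langle g,A_k(x_k-y_k)+\gamma_k(x_k-x^*)\rangle=\gamma_k\langle g,z_k-x^*\rangle .
\]
Our parameters satisfy $n\gamma=M\alpha^2$ and $2C_0M\alpha\le d$. Combining the two displays, we obtain
\[
  \E\Psi_{k+1}-\Psi_k
  \le A_{k+1}\left(-\alpha\|g\|^2+2C_0M\alpha^2\Big(\frac{\|g\|^2}{d}+\sigma^2\Big)\right)
  \le2C_0n\gamma\sigma^2A_{k+1}.
\]
Now take full expectations and sum over $k$. Since $\Psi_0\le R^2/2$, $A_{k+1}\le A_N$ and $A_N\ge\gamma N^2/2$,
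\[
  \E f_\mu(y_N)-f_\mu(x^*)\le\frac{R^2}{\gamma N^2}+2C_0n\gamma\sigma^2N
  \le\frac{4C_0^2MnR^2}{d^2N^2}+2R\sigma\sqrt{\frac{2C_0n}{N}} .
\]
By \eqref{eq:bias}, replacing $f_\mu$ with $f$ costs at most $\mu L\sqrt n$. With our choice of $\mu$, this quantity and the first term on the right both equal $\frac{2C_0LRn}{dN}$.
\end{proof}

Let $L=R=1$, $\varepsilon\le1$ and $l=d\min\{d,\lceil1/\varepsilon\rceil\}$. By Theorem~\ref{thm:upper}, the numbers of subspaces and of function values needed for expected error $\varepsilon$ are
\begin{equation}\label{eq:complexity}
  N=O\left(\frac{n}{d\varepsilon}+\frac{n}{d^2\varepsilon^2}\right)
  \qquad\text{and}\qquad 2lN=O\left(\frac{n}{\varepsilon^2}\right).
\end{equation}
The bound on $N$ decreases quadratically in $d$ up to $d=1/\varepsilon$, and linearly afterwards.

\section{Lower Bound}\label{sec:lower}
We now show that the term $\frac{n}{d\varepsilon}$ in \eqref{eq:complexity} is unavoidable.

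\subsection{Oracle Model}
\begin{definition}\label{def:method}
A \emph{random subspace algorithm} with dimension $d$ and $N$ iterations draws a random seed whose law does not depend on $f$. The seed determines matrices $P_0,\dots,P_{N-1}\in\R^{n\times d}$.
In iteration $k$, the algorithm chooses at most $d$ base points $x\in\R^n$, one after another, and for each of them receives the whole function $u\mapsto f(x+P_ku)$.
The base points and the output $\hat x$ are measurable functions of the seed and of the earlier answers.
\end{definition}

The definition covers Gaussian, Haar and sparse matrices, as well as random or cyclic coordinate blocks. The base points and the output are unrestricted. Algorithm~\ref{alg:main} uses only one base point per iteration; allowing $d$ of them makes the lower bound stronger.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le cLR$ and $n\ge d(LR/\varepsilon)^{18}$. If a random subspace algorithm satisfies $\Prob(f(\hat x)-f(x^*)\le\varepsilon)\ge\frac12$ for every $f\in\mathcal F(L,R)$, then
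\[
  N\ge c\,\frac nd\cdot\frac{LR}{\varepsilon}.
\]
\end{theorem}

Until the end of the proof, $K$ is a real number larger than a suitable absolute constant, and
\begin{equation}\label{eq:regime}
  n\ge10^4dK^{18},\qquad N\le10^{-6}Kn/d .
\end{equation}
We construct a random objective whose minimizer has squared norm of order $K$. We then show that $\frac{n}{100d}$ iterations increase the expected squared norm of the posterior mean of the minimizer by at most a constant.

\subsection{Hard Instances}
Let $G$ be a GOE matrix and $\zeta:=2+2K^{-2}$. Fix a smooth nondecreasing function $\phi$ with $\phi(t)=1/(\zeta-t)$ for $t\le2+K^{-2}$, and with $\phi\le2K^2$ and $\phi'\le2K^4$ everywhere. Put
\[
  Z:=\phi(G),\qquad X:=Ze_1,\qquad \Omega:=\{\|G\|<2+K^{-2}\}.
\]
By orthogonal invariance, $\E Z=qI$ for a number $q>0$. Our objective is
\[
  f_G(x):=\sqrt{|Q(x)|},\qquad Q(x):=x^\top(\zeta I-G)x-2e_1^\top x+q+\frac1K .
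\]
For a function $\Phi$ of $G$, let $\Phi'[B]$ denote its derivative in the direction $B\in\mathbb S^n$. By the Daleckii--Krein formula \cite[Theorem~V.3.3]{Bhatia}, $Z$ is continuously differentiable and
\begin{equation}\label{eq:Zbounds}
  \|Z\|\le2K^2,\qquad \|Z'[B]\|_F\le2K^4\|B\|_F .
\end{equation}
On $\Omega$ we have $Z=(\zeta I-G)^{-1}$, and hence $X'[B]=ZBX$. Lemma~\ref{lem:matrix}.2 gives $\Prob(\Omega^c)\le2e^{-n/(4K^4)}\le8K^4/n$.

\begin{lemma}\label{lem:instance}
We have $q\le1-\frac1{2K}$. Moreover, with probability at least $0.9$, the function $f_G$ belongs to $\mathcal F(\sqrt5,\sqrt K)$ and every $x$ with $f_G(x)-\min f_G\le\frac{1}{50\sqrt K}$ satisfies
\[
  x\ne0,\qquad\left\langle\frac{x}{\|x\|},X\right\rangle^2\ge\frac{3K}{16}.
\]
\end{lemma}
\begin{proof}
The Stieltjes transform of the semicircle law and its derivative give
\[
  \int\phi\,\mathrm d\rho_{\rm sc}=\frac{\zeta-\sqrt{\zeta^2-4}}{2}=1-\frac{\sqrt2}{K}+O(K^{-2}),\qquad
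  \int\phi^2\,\mathrm d\rho_{\rm sc}=\frac{\zeta}{2\sqrt{\zeta^2-4}}-\frac12=\frac{K}{\sqrt8}+O(1).
\]
By Lemma~\ref{lem:matrix}.3 and $n\ge K^{18}$, the same two expansions hold for $q=\E\frac1n\tr Z$ and $\E\|X\|^2=\E\frac1n\tr Z^2$. This proves the bound on $q$.
By \eqref{eq:Zbounds} and the Poincar\'e inequality, the variances of $Z_{11}$ and $\|X\|^2$ are $O(K^{12}/n)=O(K^{-6})$. So, with probability at least $0.9$,
\[
  \Omega\text{ holds},\qquad |Z_{11}-q|\le\frac1{2K},\qquad\frac K4\le\|X\|^2\le K .
\]
On this event, $H:=\zeta I-G$ satisfies $K^{-2}I\preceq H\preceq5I$, and
\begin{equation}\label{eq:square}
  Q(x)=(x-X)^\top H(x-X)+\delta,\qquad\delta:=q+\frac1K-Z_{11}\in\left[\frac1{2K},\frac2K\right].
\end{equation}
Thus $f_G(x)$ is the Euclidean norm of $(H^{1/2}(x-X),\sqrt\delta)$. It is convex, $\sqrt5$-Lipschitz, and minimized at $X$.
If $\|x-X\|\ge\|X\|/2$, then
\[
  f_G(x)-f_G(X)\ge\sqrt{\delta+\frac1{16K}}-\sqrt\delta\ge\frac{\sqrt{33/16}-\sqrt2}{\sqrt K}>\frac1{50\sqrt K}.
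\]
Otherwise $x\ne0$, and the line spanned by $x$ passes within $\|X\|/2$ of $X$. The projection of $X$ onto that line then has squared norm at least $\frac34\|X\|^2\ge\frac{3K}{16}$.
\end{proof}

\subsection{Posterior Mean of the Minimizer}
Fix the seed, so that the algorithm and the matrices $P_k$ are deterministic.
The function $u\mapsto f_G(x+P_ku)$ is determined by $x^\top Gx$, $P_k^\top Gx$ and $P_k^\top GP_k$. We reveal these numbers one at a time. Each is the inner product of $G$ with a symmetric matrix, and an iteration needs at most $3d^2$ of them. After padding with zero matrices there are exactly $3d^2$, and in total there are
\[
  s:=3d^2N\le Kdn .
\]
Applying the Gram--Schmidt process to these matrices gives mutually orthogonal $B_1,\dots,B_s\in\mathbb S^n$, each of norm one or zero.
Let $\mathcal G_i$ be the $\sigma$-field generated by $\langle G,B_1\rangle,\dots,\langle G,B_i\rangle$, let $\E_i$ be the conditional expectation given $\mathcal G_i$, and set
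\[
  \mathcal S_i:=\mathrm{span}(B_1,\dots,B_i),\qquad m_i:=\E_iX .
\]
The matrix $B_i$ is $\mathcal G_{i-1}$-measurable. By induction on $i$, given $\mathcal G_i$, the projection of $G$ onto $\mathcal S_i$ is known, and its projection onto $\mathcal S_i^\perp$ is centered Gaussian with covariance $\frac2n$ times the identity.
The Poincar\'e inequality and \eqref{eq:Zbounds} therefore give, for every unit vector $v$,
\begin{equation}\label{eq:cov}
  \mathrm{Cov}(Zv\mid\mathcal G_i)\preceq\kappa I,\qquad\kappa:=\frac{8K^8}{n}.
\end{equation}
We also need a Poincar\'e inequality that involves only the measured directions. It is a discrete form of the classical Clark--Ocone argument.

\begin{lemma}\label{lem:poincare}
Let $\Phi$ be a continuously differentiable function of $G$, with values in a Euclidean space and with bounded derivative. For $0\le i\le j\le s$,
\[
  \E\|\E_j\Phi-\E_i\Phi\|^2\le\frac2n\,\E\sum_{t=i+1}^j\|\E_j\Phi'[B_t]\|^2 .
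\]
\end{lemma}
\begin{proof}
Condition on $\mathcal G_{t-1}$. If $B_t=0$, then $\E_t\Phi=\E_{t-1}\Phi$. Otherwise $G=\bar G+\tau B_t+G^\perp$, where $\bar G$ is known, $G^\perp\in\mathcal S_t^\perp$, and $\tau\sim\mathcal N(0,2/n)$ is independent of $G^\perp$.
Integrating over $G^\perp$ shows that $\E_t\Phi$ is a function of $\tau$ with derivative $\E_t\Phi'[B_t]$.
The one-dimensional Poincar\'e inequality, applied to each coordinate, and Jensen's inequality give
\[
  \E\|\E_t\Phi-\E_{t-1}\Phi\|^2\le\frac2n\E\|\E_t\Phi'[B_t]\|^2\le\frac2n\E\|\E_j\Phi'[B_t]\|^2\qquad(t\le j).
\]
The claim follows because martingale increments are orthogonal.
\end{proof}

For a linear subspace $\mathcal S\subseteq\mathbb S^n$ and a matrix $A\succeq0$, define
\[
  \V_{\mathcal S}(A):=\frac2n\sum_BBAB\succeq0,
\]
where $B$ runs over an orthonormal basis of $\mathcal S$. The sum does not depend on the basis. It is additive over orthogonal sums of subspaces, and it is monotone in both $\mathcal S$ and $A$. From the definition, and from the standard basis of $\mathbb S^n$, we get
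\begin{equation}\label{eq:V}
  \tr\V_{\mathcal S}(I)=\frac{2\dim\mathcal S}{n},\qquad
  \V_{\mathbb S^n}(A)=\frac{(\tr A)I+A}{n}.
\end{equation}
One can read $v^\top\V_{\mathcal S}(I)v$ as the part of the variance of $Gv$ that is explained by the measurements in $\mathcal S$.
The next lemma says that the posterior mean $m$ moves only to the extent that the product $Gm$ is measured.

\begin{lemma}\label{lem:move}
Let $0\le i\le j\le s$ and $\mathcal D:=\mathcal S_j\cap\mathcal S_i^\perp$. For every deterministic orthogonal projection $\Pi$ of $\R^n$,
\[
  \Lnorm{\Pi(m_j-m_i)}\le q\left(\E[m_j^\top\V_{\mathcal D}(\Pi)m_j]\right)^{1/2}+\frac1{\sqrt{2K}} .
\]
\end{lemma}
\begin{proof}
Let $\bar Z:=\E_jZ$. For $i<t\le j$, write $\E_jX'[B_t]=qB_tm_j+r_t^{(1)}+r_t^{(2)}+r_t^{(3)}$, where
\[
  r_t^{(1)}:=(\bar Z-qI)B_tm_j,\qquad
  r_t^{(2)}:=\E_j[(Z-\bar Z)B_t(X-m_j)],\qquad
  r_t^{(3)}:=\E_j\big[X'[B_t]-ZB_tX\big].
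\]
Put $\eta_a^2:=\frac2n\E\sum_{t=i+1}^j\|r_t^{(a)}\|^2$. Since $\frac2n\sum_t\|\Pi B_tm_j\|^2=m_j^\top\V_{\mathcal D}(\Pi)m_j$, Lemma~\ref{lem:poincare} for $\Phi=\Pi X$ and Minkowski's inequality reduce the claim to $\eta_1+\eta_2+\eta_3\le(2K)^{-1/2}$.

For the first term, Lemma~\ref{lem:poincare} for $\Phi=Z$ and \eqref{eq:Zbounds} give $\E\|\bar Z-qI\|_F^2\le\kappa s$. By \eqref{eq:V} and $\|m_j\|\le2K^2$,
\[
  \eta_1^2\le\E\left[m_j^\top\V_{\mathbb S^n}\big((\bar Z-qI)^2\big)m_j\right]\le\frac2n\cdot\kappa s\cdot4K^4=\frac{64K^{12}s}{n^2}.
\]
For the second term, let $v$ be a unit vector. Then $v^\top r_t^{(2)}=\tr(B_tW)$, where $W:=\E_j[(Z-\bar Z)v(X-m_j)^\top]$ is the conditional cross-covariance of $Zv$ and $Ze_1$.
By \eqref{eq:cov} and the Cauchy--Schwarz inequality, $\|W\|\le\kappa$, so $\|W\|_F\le\sqrt n\,\kappa$. Thus $\|r_t^{(2)}\|\le\sqrt n\,\kappa$ and
\[
  \eta_2^2\le2s\kappa^2=\frac{128K^{16}s}{n^2}.
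\]
For the third term, the vector $X'[B_t]-ZB_tX$ vanishes on $\Omega$ and always has norm at most $6K^4$. Hence
\[
  \eta_3^2\le\frac{2s}{n}\cdot36K^8\,\Prob(\Omega^c)\le\frac{576K^{12}s}{n^2}.
\]
Altogether $\eta_1+\eta_2+\eta_3\le44K^8\sqrt s/n$. By $s\le Kdn$ and \eqref{eq:regime}, this is at most $0.44K^{-1/2}\le(2K)^{-1/2}$.
\end{proof}

As a consequence, however large $m_i$ becomes, the unmeasured part of $Gm_i$ has bounded variance.

\begin{lemma}\label{lem:unexplored}
For every $i$, we have $\E[m_i^\top\V_{\mathcal S_i^\perp}(I)m_i]\le4$.
\end{lemma}
\begin{proof}
Let $a:=(\E[m_i^\top\V_{\mathcal S_i}(I)m_i])^{1/2}$. We use $m_0=qe_1$, Lemma~\ref{lem:move} between the times $0$ and $i$, convexity of the square, and $1-q\ge\frac1{2K}$ to obtain
\[
  \E\|m_i\|^2=q^2+\Lnorm{m_i-m_0}^2\le1+\left(qa+\frac1{\sqrt{2K}}\right)^2
  \le1+qa^2+\frac{1}{2K(1-q)}\le2+qa^2 .
\]
By \eqref{eq:V}, the quantity to be bounded equals $(1+\frac1n)\E\|m_i\|^2-a^2$. Since $(1+\frac1n)q\le1$, it is at most $2(1+\frac1n)\le4$.
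\end{proof}

So far the measurements could have been arbitrary. We now use that they come from subspaces chosen independently of $f$.
Divide the iterations into consecutive \emph{phases} of $\lfloor\frac{n}{100d}\rfloor$ iterations each, the last phase possibly being shorter.

\begin{lemma}\label{lem:phase}
If a phase consists of the measurements $i+1,\dots,j$, then $\Lnorm{m_j-m_i}\le11$.
\end{lemma}
\begin{proof}
Let $\Delta:=m_j-m_i$ and $\mathcal D:=\mathcal S_j\cap\mathcal S_i^\perp$.
In Lemma~\ref{lem:move}, write $m_j=m_i+\Delta$ and apply the triangle inequality for the seminorm $Y\mapsto(\E[Y^\top\V_{\mathcal D}(\Pi)Y])^{1/2}$.
Since $\V_{\mathcal D}(\Pi)\preceq\V_{\mathcal S_i^\perp}(I)$, Lemma~\ref{lem:unexplored} bounds the seminorm of $m_i$ by $2$. So, for every deterministic orthogonal projection $\Pi$,
\begin{equation}\label{eq:self}
  \Lnorm{\Pi\Delta}\le3+\left(\E[\Delta^\top\V_{\mathcal D}(\Pi)\Delta]\right)^{1/2}.
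\end{equation}
We use \eqref{eq:self} twice. Let $U$ be the span of the columns of all matrices $P_k$ of the phase, and let $\Pi_U$ be the projection onto $U$. This space is deterministic, and $r:=\dim U\le n/100$.
By \eqref{eq:V}, $\V_{\mathcal D}(\Pi_U)\preceq\frac{r+1}{n}I\preceq0.02I$. Hence
\begin{equation}\label{eq:inside}
  \Lnorm{\Pi_U\Delta}\le3+\sqrt{0.02}\,\Lnorm{\Delta}.
\end{equation}

Next we bound $\V_{\mathcal D}(I)$. Let $\mathcal L:=\{B\in\mathbb S^n:(I-\Pi_U)B(I-\Pi_U)=0\}$. Its orthogonal complement is the space of symmetric matrices on $U^\perp$, so
\[
  \V_{\mathcal L}(I)=\frac{n+1}{n}I-\frac{n-r+1}{n}(I-\Pi_U)\preceq\Pi_U+0.01I .
\]
During the phase, the entries of $P_k^\top Gx$ and $P_k^\top GP_k$ are inner products of $G$ with elements of $\mathcal L$. The only other measurements are the numbers $x^\top Gx$, and there are at most $n/100$ of them.
Therefore $\mathcal S_j$ is contained in an orthogonal sum $\mathcal L\oplus\mathcal A\oplus\mathcal B$, where
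\[
  \mathcal A:=(\mathcal L+\mathcal S_i)\cap\mathcal L^\perp,\qquad\dim\mathcal A\le s,\qquad\dim\mathcal B\le n/100 .
\]
By \eqref{eq:V}, $\V_{\mathcal B}(I)$ has trace at most $0.02$. It follows that
\[
  \V_{\mathcal D}(I)\preceq\Pi_U+0.03I+\V_{\mathcal A}(I).
\]
The space $\mathcal A$ is $\mathcal G_i$-measurable, and $\E_i[\Delta\Delta^\top]\preceq\mathrm{Cov}(X\mid\mathcal G_i)\preceq\kappa I$ by \eqref{eq:cov}. Thus
\[
  \E[\Delta^\top\V_{\mathcal A}(I)\Delta]\le\frac{2\kappa s}{n}\le1 .
\]
Taking $\Pi=I$ in \eqref{eq:self} and then using \eqref{eq:inside}, we conclude that
\[
  \Lnorm{\Delta}\le3+\Lnorm{\Pi_U\Delta}+\sqrt{0.03}\,\Lnorm{\Delta}+1\le7+\tfrac13\Lnorm{\Delta}.
\]
Since $\Delta$ is bounded, this gives $\Lnorm{\Delta}\le10.5$.
\end{proof}

\subsection{Optimal Complexity}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K:=\frac{LR}{112\varepsilon}$. If $c$ is small, then $K$ is large, and the assumption on $n$ implies the first inequality in \eqref{eq:regime}. Suppose that the second one also holds.

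Run the algorithm on $x\mapsto\frac{LR}{\sqrt{5K}}f_G(\sqrt Kx/R)$. After rescaling the variable, this is a random subspace algorithm run on $f_G$, and accuracy $\varepsilon$ becomes $\frac{\sqrt5}{112\sqrt K}\le\frac1{50\sqrt K}$.
On the event of Lemma~\ref{lem:instance}, the rescaled function belongs to $\mathcal F(L,R)$.
Let $v:=\hat x/\|\hat x\|$, with $v:=e_1$ if $\hat x=0$. The guarantee of the algorithm and Lemma~\ref{lem:instance} give
\[
  \E\langle v,X\rangle^2\ge0.9\cdot\frac12\cdot\frac{3K}{16}>0.08K .
\]
On the other hand, fix the seed. The number of phases is $J\le1+200Nd/n\le1+2\cdot10^{-4}K$.
The vector $v$ is $\mathcal G_s$-measurable. By \eqref{eq:cov}, orthogonality of martingale increments, and Lemma~\ref{lem:phase},
\[
  \E\langle v,X\rangle^2\le\kappa+\E\|m_s\|^2\le\kappa+q^2+121J\le123+0.025K .
\]
Averaging over the seed gives a contradiction for large $K$. Hence $N>10^{-6}Kn/d$.
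\end{proof}

\begin{corollary}\label{cor:optimal}
Let $L=R=1$, $\varepsilon\le c$ and $1/\varepsilon\le d\le\varepsilon^{18}n$. The least number of iterations with which a random subspace algorithm reaches accuracy $\varepsilon$ with probability at least $\frac12$ on all of $\mathcal F(1,1)$ is
\[
  \Theta\left(\frac{n}{d\varepsilon}\right).
\]
This order is attained with $O(n/\varepsilon^2)$ function values in total and, if $d\le\sqrt n$, with one base point per iteration.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $d\le\sqrt n$, apply \eqref{eq:complexity} with accuracy $\varepsilon/2$ and use Markov's inequality.
For $d>\sqrt n$, let $d':=\lfloor\sqrt n\rfloor\ge1/\varepsilon$. A Gaussian $n\times d$ matrix contains $\lfloor d/d'\rfloor$ disjoint blocks of $d'$ columns. One iteration with $\lfloor d/d'\rfloor\le d$ base points therefore simulates that many iterations of Algorithm~\ref{alg:main} in dimension $d'$.
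\end{proof}

\begin{remark}\label{rem:values}
The term $\frac{n}{l\varepsilon^2}$ in our upper bound is also necessary, up to a logarithm.
By \cite{Zhang}, for $n^{-1/2}\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ an absolute constant, a randomized algorithm needs $\Omega(\frac{n}{\varepsilon^2\log(1/\varepsilon)})$ exact values to minimize convex $2$-Lipschitz functions $\varphi$ on the unit ball to accuracy $\varepsilon$ with probability $\frac12$.
This transfers to \eqref{eq:main} by the perspective extension (cf.\ \cite[Appendix~A.2]{Ext})
\[
  f(x):=t(x)\big(\varphi(x/t(x))-\varphi(0)+4\big),\qquad t(x):=\max\{1,\|x\|\}.
\]
Indeed, the perspective is jointly convex and its derivative in $t$ lies in $[0,8]$, so $f$ is convex, $10$-Lipschitz, and satisfies $f(x)\ge f(x/t(x))$.
Hence, for $d\le\min\{\sqrt n,\varepsilon^{18}n\}$ and every $l\le d^2$, Algorithm~\ref{alg:main} is optimal up to a factor $O(\log(1/\varepsilon))$ among random subspace algorithms that read $2l$ values per iteration.
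\end{remark}

\begin{remark}
Nozawa et al.~\cite[Theorem~3]{NPT} also state a local bound that does not depend on $n$. It assumes curvature conditions on a neighborhood of $x^*$, and that all iterates stay in this neighborhood. Its proof applies the curvature conditions also at auxiliary points that need not lie there.
The curvature conditions alone cannot remove the factor $n$. Indeed, \eqref{eq:square} gives $\delta Q^{-3/2}H\preceq\nabla^2f_G\preceq Q^{-1/2}H$. So our hard instances are smooth and strongly convex on the ball of radius $2\sqrt K$ around the origin, with constants that depend only on $K$.
\end{remark}

\section{Conclusion}
In high dimension and for $d\ge1/\varepsilon$, non-smooth convex optimization needs $\Theta(\frac{n}{d\varepsilon})$ random subspaces of dimension $d$. This is a factor $1/\varepsilon$ fewer than earlier algorithms use, and it is achieved without increasing the order of the number of function values.

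Three questions remain open. For $d<1/\varepsilon$, we do not know whether the term $\frac{n}{d^2\varepsilon^2}$ is necessary when many more than $d^2$ values per subspace are allowed. Theorem~\ref{thm:lower} does not cover subspaces that are chosen according to earlier answers, because Lemma~\ref{lem:phase} needs $U$ to be fixed before the phase begins. Finally, we have not optimized the exponent $18$, and we do not know the smallest ratio $n/d$ for which the lower bound holds.

\begin{thebibliography}{99}
\bibitem{AO} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.
\bibitem{Bai} Z.~D. Bai. Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices. \emph{Ann. Probab.}, 21(2):625--648, 1993.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
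\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{Bubeck} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
\bibitem{CR} C.~Cartis and L.~Roberts. Scalable subspace methods for derivative-free nonlinear least-squares optimization. \emph{Math. Program.}, 199:461--524, 2023.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, pages 317--366, 2001.
\bibitem{Dorn} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa, and A.~Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{DBW} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 22(2):674--701, 2012.
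\bibitem{Gasnikov} A.~Gasnikov et al. The power of first-order smooth optimization for black-box non-smooth problems. In \emph{ICML}, 2022.
\bibitem{Gorbunov} E.~Gorbunov, P.~Dvurechensky, and A.~Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. arXiv:1802.09022, 2018.
\bibitem{Gower} R.~Gower, D.~Kovalev, F.~Lieder, and P.~Richt\'arik. RSN: Randomized subspace Newton. In \emph{NeurIPS}, 2019.
\bibitem{Kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
\bibitem{Kozak} D.~Kozak, S.~Becker, A.~Doostan, and L.~Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. \emph{Comput. Optim. Appl.}, 79(2):339--368, 2021.
\bibitem{NS} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17(2):527--566, 2017.
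\bibitem{NStich} Y.~Nesterov and S.~U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. \emph{SIAM J. Optim.}, 27(1):110--123, 2017.
\bibitem{NPT} R.~Nozawa, P.-L. Poirion, and A.~Takeda. Zeroth-order random subspace algorithm for non-smooth convex optimization. arXiv:2401.13944, 2024.
\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Omiya} G.~Omiya, P.-L. Poirion, and A.~Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
\bibitem{Ext} Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem{Rando} M.~Rando, C.~Molinari, S.~Villa, and L.~Rosasco. An optimal structured zeroth-order algorithm for non-smooth optimization. arXiv:2305.16024, 2023.
\bibitem{RR} L.~Roberts and C.~W. Royer. Direct search based on probabilistic descent in reduced spaces. \emph{SIAM J. Optim.}, 33(4):3057--3082, 2023.
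\bibitem{Shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.}, 18(52):1--11, 2017.
\bibitem{SEAR} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{Yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.
\bibitem{Zhang} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
\end{thebibliography}

\end{document}
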